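# A short proof of the risk bound for the wavelet ICA contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Barbedor's risk bound for the plug-in estimator of the wavelet contrast $C_j$ in independent component analysis. The proof draws $4d$ observations from the sample with replacement and counts repetitions. For a bounded, compactly supported scaling function and any distribution on $\mathbb R^d$, it bounds the bias by $\varepsilon$ and the quadratic risk by $\varepsilon C_j+8\varepsilon^2$, where $\varepsilon$ is an explicit multiple of $2^{jd}/n$. For a compactly supported, square integrable density, the risk is therefore $O(2^{jd}/n)$ uniformly over $1\le 2^{jd}\le n$. If the density also lies in $B_{s2\infty}$ and the regularity of the wavelet exceeds $s$, the rate $n^{-4s/(4s+d)}$ follows.

## 1. Introduction

Independent component analysis (ICA) seeks to recover unrelated sources from recordings of their linear mixtures (Comon, 1994). One observes $n$ independent copies of $X=AS$ in $\mathbb R^d$, $d\ge2$, where $A$ is invertible and $S$ has independent components. If $S$ has density $f$, then $X$ has density
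$$f_A(x)=|\det A|^{-1}f(A^{-1}x).$$
The sources are sought by minimizing a measure of dependence, called a contrast. One such measure, going back to Rosenblatt (1975), is the squared $L_2$ distance between a density and the product of its marginals.

Barbedor (2005) introduced its projected version $C_j$ at wavelet resolution $j$, with a plug-in estimator $\hat C_j$. The main result of that paper (Proposition 4.4) is that the bias and the quadratic risk of $\hat C_j$ are of order at most $2^{jd}/n$. A choice of resolution and a rate in Besov classes are derived from it (Proposition 4.5 and Corollary 4.1).

The original argument works one coefficient at a time. It compares U-statistics and von Mises statistics with kernels depending on $j$, deduces moment expansions, and sums them. The summation leaves out cross terms which in fact need not vanish (see the Appendix). Barbedor (2006) returns to the bound for $2^{jd}<n$, in a framework based on matching sample indices, reducing double sums over coefficients, and estimating moments.

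Related estimators have been studied for a fixed kernel. Gretton et al. (2005) showed that the empirical Hilbert-Schmidt independence criterion has bias $O(1/n)$. Achard (2006) expanded the variance of a quadratic dependence measure through three U-statistics. Pfister et al. (2018) wrote the $d$-variable criterion as a von Mises statistic of order $2d$. They, and also Kalinke and Szabó (2023), analyze that statistic by comparison with a U-statistic.

In this paper the square defining $\hat C_j$ is never expanded. We write $\hat C_j$ as the conditional mean of a scalar product of two bounded vectors, computed on resampled observations. The risk then splits into three cases, according to the repetitions in the resampling. This needs no U-statistic theory, no moment of an individual coefficient and no concentration inequality. The approximation step is shortened as well, since no Besov membership of the marginals is needed.

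The devices used are classical. Sorting terms by shared indices is due to Hoeffding (1948), and drawing from the sample with replacement is the bootstrap of Efron (1979). A kernel with the same scalar product form defines the U-statistic estimator of Barbedor (2006), where the Pythagorean identity of Section 3 also appears. Our contribution is to combine them so that the intermediate estimates become unnecessary.

At fixed $j$ we recover the original statement for every distribution. For a risk bound $c\,2^{jd}/n$ with $c$ independent of $j$, we keep the original compact support assumptions and ask that $f\in L_2$ and $2^{jd}\le n$. Neither condition is displayed in the original proposition. The first is weaker than the boundedness of $f_A$ used in its proof, and the second is the range retained in Barbedor (2006). The Appendix shows that the uniform statement becomes false if either is simply removed.

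## 2. Notations

Superscripts denote coordinates and subscripts number observations. The letter $c$ stands for positive constants independent of $j$ and $n$.

- *Wavelets*

Let $\varphi$ be the real scaling function of an orthonormal multiresolution analysis $(V_j)$. We assume throughout that
$$\theta=\sup_x\sum_{k\in\mathbb Z}\varphi(x-k)^2<\infty .$$
This holds when $\varphi$ is bounded and compactly supported, hence for all Daubechies wavelets, Haar included.

Put $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$ and, for $k\in\mathbb Z^d$, $\Phi_{jk}(x)=\prod_\ell\varphi_{jk^\ell}(x^\ell)$. The $\Phi_{jk}$ form an orthonormal basis of a space $V_j^d$, with orthogonal projection $P_j$.

We write $\|\cdot\|_p$ for $L_p$ norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\ell_2(\mathbb Z^d)$. The vector $\Phi_j(x)=(\Phi_{jk}(x))_k$ satisfies
$$\|\Phi_j(x)\|^2=\prod_{\ell=1}^d\sum_{k\in\mathbb Z}\varphi_{jk}(x^\ell)^2\le M,\qquad M=\theta^d2^{jd}.\tag{1}$$

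- *Besov spaces*

Let $s>0$, $1\le p,q\le\infty$ and $\Delta_tu=u(\cdot+t)-u$. For any integer $m>s$, the space $B_{sp\infty}(\mathbb R^d)$ is normed by
$$\|u\|_{sp\infty}=\|u\|_p+\sup_{t\ne0}|t|^{-s}\|\Delta_t^mu\|_p .$$
Two textbook facts will be used, for the approximation error only. The first consists of the continuous embeddings (Bergh and Löfström, 1976, Chapter 6)
$$B_{spq}\subset B_{sp\infty},\qquad B_{sp\infty}\subset B_{s'2\infty}\quad\text{if } p\le2\text{ and } s'=s+d/2-d/p>0.\tag{2}$$
The second is Jackson's inequality (Meyer, 1992, Chapter 2): if $\varphi$ is compactly supported and $r$-regular with $r>s$, then
$$\|u-P_ju\|_2\le c\,2^{-js}\|u\|_{s2\infty},\qquad j\ge0.\tag{3}$$

## 3. Wavelet contrast, approximation error

For any random vector $X$ in $\mathbb R^d$, the wavelet contrast is
$$C_j=\|\delta\|^2,\qquad \delta_k=E\,\Phi_{jk}(X)-\prod_{\ell=1}^dE\,\varphi_{jk^\ell}(X^\ell).\tag{4}$$
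The main bound, Proposition 4.1, uses nothing else from this section.

For a function $u$ on $\mathbb R^d$, let $u^{\star\ell}$ be its integral over all variables except $x^\ell$, and let $u^\star(x)=\prod_\ell u^{\star\ell}(x^\ell)$. When $X$ has density $h$, put $K_\star=\|h-h^\star\|_2$.

**Proposition 3.1 (approximation error)**

*Let $X$ have a compactly supported density $h\in L_2$, and let $\varphi$ be compactly supported. Then $K_\star<\infty$ and, for $j\ge0$,*
$$0\le K_\star^2-C_j\le c\,\|h-P_jh\|_2^2 .$$

**Proof**

The function $h$ and all the $P_jh$, $j\ge0$, vanish outside a common cube, of side $R$ say. For $u$ supported in this cube, the Cauchy-Schwarz inequality gives $\|u^{\star\ell}\|_2\le\lambda\|u\|_2$, with $\lambda=R^{(d-1)/2}$. Hence $h^\star\in L_2$. Replacing the $d$ factors one at a time, we also get
$$\|h^\star-(P_jh)^\star\|_2\le d\lambda^d\|h\|_2^{d-1}\|h-P_jh\|_2 .$$

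Since $\delta_k=\int(h-h^\star)\Phi_{jk}$, we have $C_j=\|P_j(h-h^\star)\|_2^2$. By Pythagoras, $K_\star^2-C_j$ is the squared distance from $h-h^\star$ to $V_j^d$.

Now $P_jh$ is a finite combination of the $\Phi_{jk}$, so its marginals lie in $V_j$. Thus $P_jh-(P_jh)^\star\in V_j^d$, and the distance is at most $(1+d\lambda^d\|h\|_2^{d-1})\|h-P_jh\|_2$. $\square$

**Proposition 3.2 (approximation error in the class $B_{spq}$)**

*Let $X$ have density $f_A$, with $f\in B_{spq}$ compactly supported. Put $s'=s+d/2-d/p$ if $p\le2$, and $s'=s$ if $p>2$. Assume that $s'>0$, and that $\varphi$ is compactly supported and $r$-regular with $r>s'$. Then $f\in L_2$ and, for $j\ge0$,*
$$0\le K_\star^2-C_j\le c\,2^{-2js'}.$$

**Proof**

We have $f\in B_{s'2\infty}$. For $p\le2$ this is (2). For $p>2$ it follows from $f\in B_{sp\infty}$ and Hölder's inequality, because the support of $\Delta_t^mf$ has measure bounded uniformly in $t$.

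A change of variable gives $\|\Delta_t^mf_A\|_2=|\det A|^{-1/2}\|\Delta^m_{A^{-1}t}f\|_2$, so $f_A\in B_{s'2\infty}$ too. Apply (3) and Proposition 3.1 to $h=f_A$. $\square$

## 4. Risk upper bound

Let $X_1,\dots,X_n$ be independent copies of $X$. The estimator is (4) computed under the empirical distribution:
$$\hat C_j=\|\hat\delta\|^2,\qquad \hat\delta_k=\frac1n\sum_{i=1}^n\Phi_{jk}(X_i)-\prod_{\ell=1}^d\frac1n\sum_{i=1}^n\varphi_{jk^\ell}(X_i^\ell).$$

For $d$ points of $\mathbb R^d$, define the vector
$$T(x_1,\dots,x_d)=\Phi_j(x_1)-\Phi_j(x_1^1,x_2^2,\dots,x_d^d).$$
If $Y=(Y_1,\dots,Y_d)$ consists of independent copies of $X$, then (1) and (4) give
$$\|T\|^2\le4M,\qquad E\,T(Y)=\delta.\tag{5}$$
This holds for every distribution, including the empirical one. By Cauchy-Schwarz, the variance $\sigma_j^2$ of $\langle T(Y),\delta\rangle$ is at most $4MC_j$.

**Proposition 4.1 (risk upper bound for $\hat C_j$)**

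*Let $\varepsilon=16d^2\theta^d\,2^{jd}/n$. For every distribution of $X$, every $j$ and every $n\ge1$,*
$$|E\hat C_j-C_j|\le\varepsilon,\qquad E(\hat C_j-C_j)^2\le\frac{4d^2\sigma_j^2}{n}+8\varepsilon^2\le\varepsilon C_j+8\varepsilon^2 .$$

**Proof**

Draw $4d$ independent uniform labels in $\{1,\dots,n\}$, independently of the sample, and cut the list into four blocks of length $d$. Let $T_a$ be the value of $T$ at the observations named in block $a$. Put
$$H=\langle T_1,T_2\rangle-C_j,\qquad H'=\langle T_3,T_4\rangle-C_j .$$
By (5), $|H|$ and $|H'|$ are at most $8M$.

*Condition on the sample.* The $T_a$ are then independent, with mean $\hat\delta$ by (5). Therefore
$$E\hat C_j-C_j=EH,\qquad E(\hat C_j-C_j)^2=E\,HH'.$$

*Condition instead on the labels.* Call a *tie* a pair of positions carrying the same label. A given pair is a tie with probability $1/n$. Two given distinct pairs, overlapping or not, are both ties with probability $1/n^2$.

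If there is no tie within the first half of the list, $T_1$ and $T_2$ are independent with mean $\delta$, so $H$ is centered. The same holds for $H'$ and the second half. This gives the bias bound:
$$|EH|\le 8M\binom{2d}{2}\frac1n\le\varepsilon .$$

For $HH'$ there are three cases.

(a) *There is at most one tie, and none joins the two halves.* Then $H$ and $H'$ are independent and at least one is centered. The conditional mean of $HH'$ is zero.

(b) *There is exactly one tie, and it joins the two halves.* This has probability at most $(2d)^2/n$. By symmetry, suppose that the tie joins blocks 1 and 3. Each $T_a$ has the law of $T(Y)$, and $T_2$, $T_4$ and the pair $(T_1,T_3)$ are independent. Averaging over $T_2$ and $T_4$ turns $HH'$ into
$$\langle T_1-\delta,\delta\rangle\,\langle T_3-\delta,\delta\rangle ,$$
whose mean is at most $\sigma_j^2$ by Cauchy-Schwarz.

(c) *There are at least two ties.* The list has fewer than $8d^2$ pairs of positions, so this has probability at most $(8d^2)^2/(2n^2)$. Here we use $HH'\le64M^2$.

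Adding the three contributions,
$$E\,HH'\le\frac{4d^2}{n}\,\sigma_j^2+\frac{32d^4}{n^2}\,64M^2=\frac{4d^2\sigma_j^2}{n}+8\varepsilon^2 .$$
The last inequality of the statement follows from $\sigma_j^2\le4MC_j$. $\square$

The four assertions of Proposition 4.4 in Barbedor (2005) follow.

**Corollary 4.2 (order of the bias, risk and variance)**

*For every distribution and fixed $j$, the quantities*
$$|E\hat C_j-C_j|,\qquad E(\hat C_j-C_j)^2,\qquad \operatorname{Var}\hat C_j,\qquad |E\hat C_j^2-C_j^2|$$
*are $O(1/n)$. If $X$ has density $f_A$, with $f\in L_2$ and with $f$ and $\varphi$ compactly supported, they are at most $c\,2^{jd}/n$ whenever $1\le2^{jd}\le n$.*

**Proof**

The variance is at most the risk, and
$$E\hat C_j^2-C_j^2=E(\hat C_j-C_j)^2+2C_j(E\hat C_j-C_j).$$
So all four quantities are at most $\varepsilon(1+3C_j+8\varepsilon)$. Under the additional assumptions, $\varepsilon\le16d^2\theta^d$, and $C_j\le K_\star^2$ by Proposition 3.1. $\square$

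It remains to choose $j$. Part (a) below contains Proposition 4.5 and Corollary 4.1 of Barbedor (2005). As in that paper, the resolution minimizes the order of an upper bound, not the risk itself. Part (b) shows that a finer resolution gives a better bound when $f$ is bounded.

**Proposition 4.3 (choice of resolution in the class $B_{spq}$)**

*Make the assumptions of Proposition 3.2.*

*(a) For $1\le2^{jd}\le n$,*
$$E(\hat C_j-K_\star^2)^2\le c\,\big(2^{-4js'}+2^{jd}/n\big).$$
*The order of this bound is smallest for $2^j\approx n^{1/(4s'+d)}$. At that resolution, the quadratic risks about $K_\star^2$ and about $C_j$ are $O(n^{-4s'/(4s'+d)})$. If $X$ has independent components, so is the risk about zero.*

*(b) If moreover $f$ is bounded, the choice $2^j\approx n^{1/(2s'+d)}$ gives*
$$E(\hat C_j-K_\star^2)^2\le c\,\big(K_\star^2/n+n^{-4s'/(2s'+d)}\big),$$
*which is $O(1/n)$ when $s'\ge d/2$.*

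**Proof**

By Proposition 3.2,
$$E(\hat C_j-K_\star^2)^2\le2E(\hat C_j-C_j)^2+c\,2^{-4js'}.\tag{6}$$
For (a), apply Corollary 4.2. The two terms balance when $2^{j(4s'+d)}\approx n$, and $K_\star=0$ under independence.

For (b), let $g=\sum_k\delta_k\Phi_{jk}$, so that $\|g\|_2^2=C_j$ and
$$\langle T(Y),\delta\rangle=g(Y_1)-g(Y_1^1,\dots,Y_d^d).$$
The two arguments have densities $f_A$ and $f_A^\star$, which are bounded because $f$ is bounded and compactly supported. Hence
$$\sigma_j^2\le2\big(\|f_A\|_\infty+\|f_A^\star\|_\infty\big)C_j\le cK_\star^2 .$$
By Proposition 4.1, the right side of (6) is at most $c\,(K_\star^2/n+2^{2jd}/n^2+2^{-4js'})$. The last two terms balance when $2^{j(2s'+d)}\approx n$. $\square$

## 5. Appendix

The examples below are not used in the proofs. They explain the two conditions in the uniform part of Corollary 4.2. Both use the Haar function $\varphi=1_{[0,1)}$.

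**Example 5.1 (high resolutions)**

Let $X$ be uniform on $[0,1)^d$, so that $C_j=0$ for $j\ge0$, and put $m=2^j$. The sum $\sum_k\varphi_{jk}(X_a^\ell)\varphi_{jk}(X_b^\ell)$ has mean $m$ if $a=b$ and mean $1$ otherwise. The coordinates being independent, expanding $\hat C_j$ gives
$$E\hat C_j=1+\frac{m^d-1}{n}-\Big(1+\frac{m-1}{n}\Big)^d .$$
For $n\ge2$ and $m\ge4$, convexity and $(m+1)/2\le5m/8$ yield
$$\Big(1+\frac{m-1}{n}\Big)^d-1\le\frac2n\Big[\Big(\frac{m+1}{2}\Big)^d-1\Big]\le\frac1n\Big(\frac{25}{32}m^d-2\Big).$$
Thus $E\hat C_j\ge2^{jd}/(5n)$, and the order of the bias bound is attained. The risk is at least the square of this quantity, so it is not $O(2^{jd}/n)$ when $2^{jd}/n\to\infty$.

*Remark*

Take $d=2$, $j=1$ and $n\ge2$ in this example. The four coefficients $\hat\delta_k$ form a table with zero row and column sums, so their squares are equal. The cross terms $E\,\hat\delta_k^2\hat\delta_l^2$ then equal the diagonal terms and are positive, although $\Phi_{jk}\Phi_{jl}=0$ for $k\ne l$. Terms of this kind are the ones left out in the original proof.

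**Example 5.2 (a Besov density outside $L_2$)**

Let $d=2$, let both sources have density $x^{-3/4}/4$ on $(0,1)$, and let $A$ be invertible with positive entries. A shift by $t$ changes this density by at most $2|t|^{1/4}$ in $L_1$, so $f\in B_{1/4,1,\infty}$.

Let $p_k$ be the probability that $X$ falls in the dyadic square of index $k$ at level $j$, and let $p^1,p^2$ be the margins of this table. Then $C_j=2^{2j}F(p)$, where
$$F(p)=\sum_k\big(p_k-p^1_{k^1}p^2_{k^2}\big)^2 ,$$
and $\hat C_j$ is the same function of the empirical frequencies.

By convolution, the marginal densities of $X$ are $O(x^{-1/2})$, so all entries of $p^1$ and $p^2$ are $O(2^{-j/2})$. Differentiating $F$ gives, uniformly in $k$,
$$w_k:=\partial F/\partial p_k=2p_k+O(2^{-j}).$$
The square at the origin has $p_0\ge c\,2^{-j/2}$. The squares meeting $A([1/3,2/3]^2)$ have $p_k=O(2^{-2j})$, and their total probability is bounded below. For large $j$, therefore,
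$$v_j:=\tfrac12\sum_{k,l}p_kp_l(w_k-w_l)^2\ge c\,2^{-3j/2}.$$

At fixed $j$, the delta method shows that $\sqrt n(\hat C_j-C_j)$ tends in law to a centered normal variable of variance $2^{4j}v_j$. Hence, for large $j$,
$$\liminf_{n\to\infty}\,n\,E(\hat C_j-C_j)^2\ge c\,2^{5j/2}.$$
No bound $c\,2^{2j}/n$ can then hold with $c$ independent of $j$.

**References**

(Achard, 2006) S. Achard. A quadratic measure of dependence. arXiv:math/0609259, 2006.

(Barbedor, 2005) P. Barbedor. Independent component analysis by wavelets. arXiv:math/0506607, 2005.

(Barbedor, 2006) P. Barbedor. Independent component analysis and estimation of a quadratic functional. arXiv:math/0605794, 2006.

(Bergh and Löfström, 1976) J. Bergh and J. Löfström. *Interpolation spaces*. Springer, 1976.

(Comon, 1994) P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

(Efron, 1979) B. Efron. Bootstrap methods: another look at the jackknife. *Annals of Statistics*, 7:1–26, 1979.

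(Gretton et al., 2005) A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *Algorithmic Learning Theory*, LNAI 3734, pages 63–77, 2005.

(Hoeffding, 1948) W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

(Kalinke and Szabó, 2023) F. Kalinke and Z. Szabó. Nyström $M$-Hilbert-Schmidt independence criterion. *Uncertainty in Artificial Intelligence*, 2023. arXiv:2302.09930.

(Meyer, 1992) Y. Meyer. *Wavelets and operators*. Cambridge University Press, 1992.

(Pfister et al., 2018) N. Pfister, P. Bühlmann, B. Schölkopf and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B*, 80:5–31, 2018. arXiv:1603.00285.

(Rosenblatt, 1975) M. Rosenblatt. A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Annals of Statistics*, 3:1–14, 1975.
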